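\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalized Dantzig Selector:\\ A Decomposable Norm for Every Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Dantzig Selector (GDS) accepts any norm. Its error bound is the product of a compatibility factor and the Gaussian width of the unit ball, and norms that make this product small have been found one structure at a time. We show that such norms exist in general. Given countably many directions with code lengths $\ell_j$, one norm makes the product at most $24\sqrt{\ell_j}$ at the $j$-th direction, for all $j$. Given any homogeneous regularizer, convex or not, one norm satisfies a decomposability inequality at every point. Its constant is the Gaussian width of the regularizer's error cone, times the square root of a logarithm of the relative precision, and we prove that this factor is necessary. As a consequence, the GDS matches any such regularizer under Gaussian designs up to that factor, uniformly over the parameter, and the bound extends to noisy covariates. For every fixed design, a suitable norm gives the fast rate for sparse prediction at polynomial signal-to-noise ratio, with no restricted eigenvalue condition. These are existence results, and the norms need not be efficiently computable.
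\end{abstract}

\section{Introduction}

The theory of the Dantzig Selector~\cite{ct07,brt09} rests on one property of the $L_1$ norm: at a sparse vector, the triangle inequality is nearly an equality. The same property, under the name of decomposability, drives the analysis of norm regularized $M$-estimators~\cite{nrwy12}. For the linear model $y=X\theta^*+w$ with $X\in\R^{n\times p}$, Chatterjee, Chen and Banerjee~\cite{ccb14} introduced the Generalized Dantzig Selector (GDS)
\begin{equation}\label{eq:gds}
\hat\theta\in\argmin_{\theta\in\R^p}\ \cR(\theta)\qquad\text{s.t.}\quad \cR^*\big(X^T(y-X\theta)\big)\le\lambda ,
\end{equation}
where $\cR$ is any norm and $\cR^*$ is its dual. For Gaussian designs, their bound on $\nt{\hat\theta-\theta^*}$ is of order
\begin{equation}\label{eq:product}
\frac{\Psi_\cR(\theta^*)\,\omega(\Omega_\cR)}{\sqrt n},\qquad
\Psi_\cR(\theta)=\sup\Big\{\frac{\cR(\Delta)}{\nt\Delta}:\ \cR(\theta+\Delta)\le\cR(\theta),\ \Delta\ne0\Big\}.
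\end{equation}
Here $\Omega_\cR$ is the unit ball of $\cR$, and $\omega(\Omega)=\E\sup_{z\in\Omega}\ip gz$ is the Gaussian width. Related bounds appear in~\cite{cb15,clr16}.

This framework presupposes a norm that encodes the structure of $\theta^*$, and the natural candidates often do not. For the $k$-support norm, the known bounds depend on the ratio of the largest to the smallest nonzero entry~\cite{cb15}. For sparse and low-rank matrices, combining the two individual norms is no better in order than using one of them~\cite{ojfeh15}, and sums of nuclear norms have the same weakness for tensors~\cite{mhwg14}. Under correlated designs, all coordinate-separable convex penalties can miss the fast rate for sparse prediction~\cite{zwj17}. We therefore ask: \emph{for which structures does a norm with a small product \eqref{eq:product} exist?}

Up to a logarithmic factor, the answer is all of them. Let $f$ be any positively homogeneous function, such as a norm, the number of nonzero entries, or the rank of a tensor. Let $\omega_f(\theta)$ be the Gaussian width of its error cone at $\theta$. We construct a norm with $\omega(\Omega_\cR)\le1$ such that, for all $\theta$ and $\Delta$,
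\begin{equation}\label{eq:main}
\cR(\theta+\Delta)\ \ge\ \cR(\theta)+\cR(\Delta)-C\,\omega_f(\theta)\,\nt\Delta\sqrt{\log\Big(e+\frac{\nt\theta}{\nt\Delta}\Big)} .
\end{equation}
The logarithm cannot be removed, even when $f$ is itself a norm. For a countable set of directions there is a version with code lengths and no logarithm. Inequality \eqref{eq:main} is deterministic, so the resulting guarantees hold for all $\theta^*$ at once and use the noise only through $\cR^*(X^Tw)$. They also apply to estimating equations that come from no convex loss.

The closest earlier result that we know is in~\cite{crpw12}. It bounds the width of an error cone by the volume of its polar, and deduces that a vertex-transitive polytope with $N$ vertices has error cones of squared width $O(\log N)$. The use of large subdifferentials as a substitute for decomposability is from~\cite{lm18}. The best convex regularizer for a given model is studied in~\cite{tgv21}, mainly for sparse vectors and low-rank matrices. Explicit norms adapted to particular structures include the sorted $L_1$ norm~\cite{blt18} and the $(k,q)$-trace norm~\cite{rov14}. Polyhedral estimates~\cite{jn20} adapt the constraint of a Dantzig-type program to the signal set, without requiring it to be dual to an objective.

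Our construction has two steps. We first give every prescribed direction a facet of the dual ball with large Gaussian measure, by a variational argument of the kind used for the Gaussian Minkowski problem~\cite{hxz21}. Large facets make the error cones narrow, but they do not control \eqref{eq:product}. For that, the whole dual ball must lie close to each facet. Trimming the ball to achieve this for one facet can destroy others, and the second step resolves this by a fixed point argument on the space of convex bodies.

Section~\ref{sec:general} gives the construction and the general recovery guarantees. Section~\ref{sec:design} treats arbitrary designs, Section~\ref{sec:sharp} discusses sharpness, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{General Construction and Statistical Recovery Guarantees}
\label{sec:general}

Throughout, $g$ is a standard Gaussian vector with law $\gamma$, $B(x,r)$ is a closed Euclidean ball, and $B=B(0,1)$. The letters $C,c$ denote positive universal constants. We call a norm \emph{normalized} if
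\[
\omega(\Omega_\cR)=\E\,\cR^*(g)\le1\qquad\text{and}\qquad\cR\ge\nt\cdot .
\]
The \emph{defect} of $\cR$ in the triangle inequality is
\[
D_\cR(\theta,\Delta)=\cR(\theta)+\cR(\Delta)-\cR(\theta+\Delta)\ \ge0 .
\]
We say that $\cR$ is \emph{$\Psi$-decomposable at $\theta$} if $D_\cR(\theta,\Delta)\le\Psi\nt\Delta$ for all $\Delta$. It is then $\Psi$-decomposable at every real multiple of $\theta$. Moreover $\Psi_\cR(\theta)\le\Psi$, because
\begin{equation}\label{eq:descent}
\cR(\theta+\Delta)\le\cR(\theta)\quad\Longrightarrow\quad\cR(\Delta)\le D_\cR(\theta,\Delta).
\end{equation}
For instance, the $L_1$ norm is $2\sqrt s$-decomposable at $s$-sparse vectors. A norm that is decomposable in the sense of~\cite{nrwy12} has our property with $\Psi$ equal to twice the subspace compatibility constant. We do not require exact additivity over a pair of subspaces.

\subsection{Decomposable Norms for Arbitrary Structures}

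A structure can be described by a code, by a prior, or by a regularizer. Each description yields a norm.

\begin{theo}\label{th:code}
Let $v_1,v_2,\dots$ be finitely or countably many unit vectors in $\R^p$, and let $\ell_j\ge1$ satisfy $\sum_je^{-\ell_j}\le1$. There is a normalized norm $\cR$ that is $24\sqrt{\ell_j}$-decomposable at $v_j$ for every $j$. In particular,
\[
\Psi_\cR(v_j)\,\omega(\Omega_\cR)\le24\sqrt{\ell_j}\qquad\text{for all }j .
\]
\end{theo}

\noindent{\bf Remark:} Nothing is assumed about the angles between the $v_j$. The order $\sqrt{\ell_j}$ is optimal already for $N$ orthonormal vectors. Indeed, $\Psi_\cR(v_j)\ge\cR(v_j)$, while $\omega(\Omega_\cR)\max_j\cR(v_j)\ge c\sqrt{\log N}$.

\begin{theo}\label{th:prior}
Let $\mu$ be a probability measure on $\R^p$, and put $L_\theta(r)=\sqrt{\log\big(e/\mu(B(\theta,r))\big)}$. There is a normalized norm $\cR$ with the following properties.
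\begin{enumerate}
\item[(a)] Whenever $L_\theta(r)<\infty$, the ball $B(\theta,3r)$ contains a point at which $\cR$ is $48L_\theta(r)$-decomposable.
\item[(b)] For all $\theta$ and $\Delta$, we have $D_\cR(\theta,\Delta)\le C\int_0^{\nt\Delta}L_\theta(r)\,dr$.
\end{enumerate}
\end{theo}

The integral in (b) is the majorizing measure integral of Fernique and Talagrand~\cite{tal87}. Now let $f:\R^p\to\R\cup\{+\infty\}$ be \emph{positively homogeneous}, meaning that $f(t\theta)=t^\alpha f(\theta)$ for some $\alpha\ge0$ and all $t>0$. Convexity and continuity are not required. Define
\[
\cT_f(\theta)=\{t\Delta:\ t\ge0,\ f(\theta+\Delta)\le f(\theta)\},\qquad
\omega_f(\theta)=\max\big\{1,\ \omega(\cT_f(\theta)\cap\s^{p-1})\big\}.
\]

\begin{theo}\label{th:main}
For every positively homogeneous $f$, there is a normalized norm $\cR$ that satisfies \eqref{eq:main} for all $\theta\in\R^p$ and all $\Delta\ne0$.
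\end{theo}

\noindent{\bf Remark on computation:} The ADMM algorithm of~\cite{ccb14} needs the projection onto the dual ball. For $N$ directions with equal code lengths, the fixed point step can be skipped. Once $N$ thresholds have been found by a concave maximization, the projection is a second-order cone program of size polynomial in $N$ and $p$ (Appendix~\ref{app:code}). In the examples below $N$ is exponentially large, and we make no claim of efficiency.

\subsection{Statistical Recovery for the Generalized Dantzig Selector}

We consider \eqref{eq:gds} with a general estimating equation:
\begin{equation}\label{eq:gdsA}
\hat\theta\in\argmin_{\theta\in\R^p}\ \cR(\theta)\qquad\text{s.t.}\quad\cR^*(u-A\theta)\le\lambda .
\end{equation}
The matrix $A\in\R^{p\times p}$ need not be symmetric or positive semidefinite.

\begin{theo}\label{th:rec}
Let $\cR$ be the norm of Theorem~\ref{th:main}, and write $\omega_*=\omega_f(\theta^*)$. Suppose that $\cR^*(u-A\theta^*)\le\lambda$, and that
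\begin{equation}\label{eq:re}
\ip\Delta{A\Delta}\ge\kappa\nt\Delta^2-\tau\cR(\Delta)^2\quad\text{for all }\Delta,
\end{equation}
where $\tau>0$ and $\kappa\ge C\tau\omega_*^2$. Put $r=\lambda\omega_*/\kappa$. Then every solution of \eqref{eq:gdsA} satisfies
\begin{equation}\label{eq:err}
\nt{\hat\theta-\theta^*}\le Cr\sqrt{\log\Big(e+\frac{\nt{\theta^*}}r\Big)}+\nt{\theta^*}\exp\Big(-\frac{c\,\kappa}{\tau\omega_*^2}\Big),
\end{equation}
where the first term is zero if $\lambda=0$.
\end{theo}

\begin{corr}\label{co:gauss}
Let $X$ have i.i.d.\ $N(0,1)$ entries, and let $w$ be independent of $X$ with $\nt w\le\sigma\sqrt n$. Solve \eqref{eq:gds} with the norm of Theorem~\ref{th:main} and $\lambda=(1+t)\sigma\sqrt n$, where $t>0$. With probability at least $1-e^{-t^2/2}-Ce^{-cn}$, simultaneously for all $\theta^*$ with $n\ge C\omega_f(\theta^*)^2$,
\begin{equation}\label{eq:errG}
\nt{\hat\theta-\theta^*}\le Cr\sqrt{\log\Big(e+\frac{\nt{\theta^*}}r\Big)}+\nt{\theta^*}\,e^{-cn/\omega_f(\theta^*)^2},\qquad r=\frac{\lambda\,\omega_f(\theta^*)}n .
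\end{equation}
\end{corr}

\noindent{\bf Remark:} Here $r=(1+t)\sigma\omega_f(\theta^*)/\sqrt n$. For fixed $t$, this is the rate of least squares over the possibly nonconvex set $\{f\le f(\theta^*)\}$, which requires knowing $f(\theta^*)$~\cite{ors18}. The norm $\cR$ depends only on $f$, and $\lambda$ does not depend on $\theta^*$.

\medskip
The next corollary uses the corrected Gram matrix of~\cite{lw12,rt13}. For $n<p$ and $\nu>0$ this matrix has negative eigenvalues, so the corresponding least squares loss is nonconvex. The program \eqref{eq:gdsA} remains convex.

\begin{corr}\label{co:eiv}
In the setting of Corollary~\ref{co:gauss}, suppose that we observe $Z=X+\nu\Xi$ in place of $X$. Here $\nu\in[0,1]$, and $\Xi$ is an independent standard Gaussian matrix. Fix $\theta^*$ with $n\ge C\omega_f(\theta^*)^2$, and solve \eqref{eq:gdsA} with
\[
A=Z^TZ-n\nu^2I,\qquad u=Z^Ty,\qquad\lambda\ge4\sqrt n\,(\sigma+\nu\nt{\theta^*})/\delta .
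\]
Then \eqref{eq:errG} holds with probability at least $1-\delta-Ce^{-cn}$.
\end{corr}

\paragraph{Example: sparse and low-rank matrices.}
Let $f$ be $0$ on the $d\times d$ matrices of rank at most $k$ with at most $s$ nonzero rows and columns, and $+\infty$ elsewhere. The error cone at such a matrix consists of matrices of rank at most $2k$ supported on $2s$ rows and columns. A union bound over supports gives $\omega_f^2\le C\big(ks+s\log(ed/s)\big)$. Combinations of the sparsity and nuclear norms need order $\min(s^2,kd)$ samples in the worst case~\cite{ojfeh15}.

\paragraph{Example: low-rank tensors.}
Let $f$ be the CP rank on $(\R^d)^{\otimes q}$, so that $p=d^q$ with $d,q\ge2$. At a tensor of rank $k$, the error cone lies in the image of a polynomial map of degree $q$ in $N=2kqd$ variables. The $M=p(2p+1)$ hyperplanes $x_i=j/p$, $|j|\le p$, cut $[-1,1]^p$ into cells of diameter at most $p^{-1/2}$. Any $M$ polynomials of degree at most $q$ in $N$ variables have at most $(8eqM)^N$ sign patterns~\cite{pr93}, so the image meets at most that many cells. Therefore $\omega_f\le1+\sqrt{2N\log(8eqM)}$, and
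\[
\omega_f^2\le Cq^2kd\log d .
\]
One norm thus gives a rate linear in $k$ and $d$, up to logarithms, for all ranks at once and with no incoherence assumption. For comparison, unfolding gives $kd^{\lceil q/2\rceil}$~\cite{mhwg14}, and the bound of~\cite{ryc19} for the tensor nuclear norm is $k^2d$ when $q=3$.

\section{Dantzig Selection with Correlated Designs}
\label{sec:design}

Correlated features are a main motivation for the $k$-support norm in~\cite{ccb14}. We now allow $X$ to be arbitrary, let the norm depend on it, and measure the prediction error.

\begin{theo}\label{th:design}
Let $X\in\R^{n\times p}$ be any matrix and $\Pi$ any probability measure on $\R^p$. There is a norm $\cR$ with $\E\,\cR^*(X^Tg)\le1$ and the following property. For every $\theta^*$, every noise vector $w$ and every positive $\lambda\ge2\cR^*(X^Tw)$, all solutions of \eqref{eq:gds} satisfy
\[
\nt{X(\hat\theta-\theta^*)}^2\le C\inf_{r\ge0}\Big\{r^2+\lambda^2\log\frac e{\Pi\{\theta:\nt{X(\theta-\theta^*)}\le r\}}\Big\}.
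\]
If $w\sim N(0,\sigma^2I)$, then $\lambda=2(1+t)\sigma$ meets the condition with probability at least $1-e^{-t^2/2}$.
\end{theo}

Bounds of this form are classical for complexity penalization~\cite{bc91} and aggregation~\cite{drz12}. The theorem shows that they are also achieved by minimizing a norm under a constraint on its own dual. In the two corollaries, $w\sim N(0,\sigma^2I)$ and $\lambda=2(1+t)\sigma$. Their conclusions hold on one event of probability at least $1-e^{-t^2/2}$, which does not depend on $\theta^*$.

\begin{corr}\label{co:sparse}
For every $X$ there is a norm, depending only on $X$, such that for all $\theta^*\in\R^p$,
\[
\nt{X(\hat\theta-\theta^*)}^2\le C\min_{1\le s\le p}\ \inf_{\|\theta\|_0\le s}\Big\{\nt{X(\theta-\theta^*)}^2+\lambda^2s\log\Big(\frac{ep}s+\frac{\nt{X\theta}}{\lambda\sqrt s}\Big)\Big\}.
\]
\end{corr}

\noindent{\bf Remark:} Suppose that $\theta^*$ is $s$-sparse and that $\nt{X\theta^*}/(\sigma\sqrt s)$ is at most a fixed power of $ep/s$. For fixed $t$, the mean squared prediction error is then $O\big(\sigma^2s\log(ep/s)/n\big)$, whatever the correlations between the columns. For the $L_1$ norm, this rate is proved under a restricted eigenvalue condition~\cite{brt09}.

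\begin{corr}\label{co:minimax}
Let $K\subset\R^p$ be star-shaped about the origin, with $b_K=\sup_{\theta\in K}\nt{X\theta}<\infty$. Let $M=\inf_T\sup_{\theta\in K}\E\nt{T(y)-X\theta}^2$ be its minimax prediction risk. There is a norm such that for all $\theta^*\in K$,
\[
\nt{X(\hat\theta-\theta^*)}^2\le C(1+t)^2(M+\sigma^2)\log\Big(2+\frac{b_K^2}{M+\sigma^2}\Big).
\]
\end{corr}

\section{Sharpness Results}
\label{sec:sharp}

The logarithm in \eqref{eq:main} is needed for every width and every precision.

\begin{theo}\label{th:lower}
For every integer $m\ge2$ and every $\varepsilon\in(0,1/8]$, there are a dimension $p$ and a norm $f$ on $\R^p$ with the following property. Every normalized norm $\cR$ admits $\theta$ and $\Delta$ with $\omega_f(\theta)\le C\sqrt m$ and $\varepsilon\le\nt\Delta/\nt\theta\le2\varepsilon$ such that
\[
\cR(\theta+\Delta)\le\cR(\theta)\qquad\text{and}\qquad D_\cR(\theta,\Delta)\ge\cR(\Delta)\ge c\sqrt{m\log(1/\varepsilon)}\,\nt\Delta .
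\]
\end{theo}

So narrow error cones, even those of a norm, do not imply that any norm has a small product \eqref{eq:product} at the same points. Our last result characterizes decomposability with no logarithm. Let $K\neq\{0\}$ be a union of lines through the origin, and define
\begin{align*}
\Psi(K)&=\inf\{\Psi:\ \text{some normalized norm is $\Psi$-decomposable at every $\theta\in K$}\},\\
\eta(K)&=\inf_f\ \E\sup_{\theta\in K}\nt{\prox_f(\theta+g)-\theta}.
\end{align*}
The second infimum is over all closed proper convex functions, and $\prox_f(x)=\argmin_z\{\frac12\nt{z-x}^2+f(z)\}$.

\begin{theo}\label{th:equiv}
For every such $K$, we have $\frac13\eta(K)\le\Psi(K)\le80\,\eta(K)$.
\end{theo}

Thus, for denoising guarantees that are uniform over a structure, restricting convex penalties to decomposable norms loses only a constant factor.

\section{Conclusions}
\label{sec:conc}

Every code, prior and homogeneous regularizer can be converted into a norm that satisfies the decomposability inequality used to analyze the Dantzig Selector. The statistical reach of the GDS is therefore not limited by a shortage of suitable norms, apart from a logarithm of the precision. We have not determined whether this logarithm can be removed for finite unions of subspaces, as in Corollary~\ref{co:sparse}. It also remains to understand which structures admit such a norm with a polynomial-time proximal operator.

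\appendix

\section{Proof of Theorem~\ref{th:code}}
\label{app:code}

{\bf Statement:} \emph{If $\ell_j\ge1$ and $\sum_je^{-\ell_j}\le1$, some normalized norm is $24\sqrt{\ell_j}$-decomposable at each $v_j$.}

\medskip\noindent
We use Gaussian concentration: a $1$-Lipschitz function $H$ satisfies $\P\{\pm(H(g)-\E H(g))\ge t\}\le e^{-t^2/2}$ for each choice of sign. In particular,
\begin{equation}\label{eq:conc}
\P\{H(g)\le a\}\ge q\quad\Longrightarrow\quad\E H(g)\le a+\sqrt{2\log(1/q)} .
\end{equation}
For a closed convex set $Q$, let $h_Q(\theta)=\sup_{x\in Q}\ip x\theta$ be its support function. Let $F_Q(\theta)$ be the face on which the supremum is attained. The first lemma reduces decomposability to a property of faces.

\begin{lemm}\label{le:face}
Let $Q$ be symmetric, compact and convex, with $\gamma(Q)\ge3/4$. Then $\cR=2h_Q$ is a normalized norm. If $Q\subset F_Q(\theta)+aB$, then $\cR$ is $2a$-decomposable at $\theta$.
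\end{lemm}

\begin{proof}
A symmetric slab of half-width $1$ has Gaussian measure less than $3/4$, so $Q\supset B$. The gauge of $Q$ is therefore $1$-Lipschitz. By \eqref{eq:conc}, its mean is at most $1+\sqrt{2\log(4/3)}<2$. Since $\cR^*$ is half of this gauge, $\cR$ is normalized.

Given $\Delta$, choose $x\in F_Q(\Delta)$, and then $z\in F_Q(\theta)$ with $\nt{x-z}\le a$. We obtain
\[
h_Q(\theta+\Delta)\ge\ip z{\theta+\Delta}\ge h_Q(\theta)+h_Q(\Delta)-a\nt\Delta .\qedhere
\]
\end{proof}

Suppose first that there are $N<\infty$ vectors. Put $\rho=10\sqrt p$, so that $\gamma(\rho B)\ge0.99$ by Markov's inequality. Let $\cW$ be the family of symmetric compact convex sets $W\subset\rho B$ with $\gamma(W)\ge0.9$.

We identify each $W$ with its support function in the Banach space $C(\s^{p-1})$. Minkowski combinations then become convex combinations, and the distance is the Hausdorff distance. The family $\cW$ is convex because $\gamma$ is log-concave. It is compact by the Blaschke selection theorem and the continuity of $\gamma$ on compact convex sets.

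\paragraph{Step 1: cutting a body by slabs.}
Let $\pi_j=e^{-\ell_j}/(200\ell_j)$. For $W\in\cW$ and $b\in[0,\rho]^N$, define
\[
Q(W,b)=\{x\in W:\ |\ip x{v_j}|\le b_j\text{ for all }j\},\qquad
\Phi(W,b)=\log\gamma(Q(W,b))-\sum_j\pi_jb_j^2 .
\]
The function $e^\Phi$ is jointly continuous. By log-concavity, $\Phi(W,\cdot)$ is strictly concave where it is finite. It therefore has a unique maximizer $b(W)$, which is continuous in $W$. Write $Q(W)=Q(W,b(W))$.

We compare $b(W)$ with $b_j^0=\min(\rho,4\sqrt{\ell_j})$. The slabs of $b^0$ remove from $W$ a set of measure at most $\sum_je^{-8\ell_j}\le e^{-7}$. Also $\sum_j\pi_j(b_j^0)^2\le0.08$. Hence
\begin{equation}\label{eq:mass}
\gamma(Q(W))\ge e^{\Phi(W,b^0)}\ge(0.9-e^{-7})e^{-0.08}>0.8 .
\end{equation}
In particular, $b_j(W)\ge1$ for all $j$.

\paragraph{Step 2: every cut produces a large facet.}
Fix $W$ and $j$, and abbreviate $Q=Q(W)$ and $b=b(W)$. Let
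\[
F_j(W)=\{x\in Q:\ \ip x{v_j}=b_j\}.
\]
Let $m(t)$ be the standard Gaussian measure, within $v_j^\perp$, of the slice $\{z\in v_j^\perp:z+tv_j\in Q\}$. Since $Q$ is closed, $m$ is upper semicontinuous by Fatou's lemma.

Lowering $b_j$ by $\epsilon\in(0,1)$ removes the mass $I(\epsilon)=2\int_{b_j-\epsilon}^{b_j}m(t)\varphi(t)\,dt$, where $\varphi$ is the standard normal density. The optimality of $b$ gives
\[
1-I(\epsilon)/\gamma(Q)\le\exp\big(-\pi_j(2b_j\epsilon-\epsilon^2)\big).
\]
Letting $\epsilon\downarrow0$, we get $m(b_j)\varphi(b_j)\ge\pi_jb_j\gamma(Q)\ge0.8\,\pi_j$. Thus
\[
m(b_j)\,e^{-b_j^2/2}\ge2\pi_j=\frac{e^{-\ell_j}}{100\ell_j}\ge e^{-6\ell_j}.
\]
Both factors on the left are at most $1$, so $m(b_j)\ge e^{-6\ell_j}$ and $b_j\le\sqrt{12\ell_j}$. In particular $F_j(W)$ is nonempty, and it equals $F_Q(v_j)$.

Apply \eqref{eq:conc} in $v_j^\perp$ to the distance from the slice at height $b_j$. Adding the displacement along $v_j$ gives
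\[
\E\dist(g,F_j(W))\le\sqrt{12\ell_j}+\E|\ip g{v_j}|+b_j\le8\sqrt{\ell_j}.
\]
With $a_j=12\sqrt{\ell_j}$, concentration yields $\gamma(F_j(W)+a_jB)\ge1-e^{-8\ell_j}$. Consequently the symmetric compact convex set
\begin{equation}\label{eq:trim}
W^\sharp=\rho B\cap\bigcap_j\big(F_j(W)+a_jB\big)\cap\bigcap_j\big(-F_j(W)+a_jB\big)
\end{equation}
has measure at least $0.99-2e^{-7}>0.98$. So $W^\sharp\in\cW$.

\paragraph{Step 3: a fixed point.}
Define a set-valued map on $\cW$ by
\[
\Gamma(W)=\{W'\in\cW:\ W'\subset F_j(W)+a_jB\text{ for all }j\}.
\]
Its values are nonempty by \eqref{eq:trim}. They are convex because each $F_j(W)+a_jB$ is convex.

We check that the graph is closed. Let $W_k\to W$ and $W_k'\to W'$ with $W_k'\in\Gamma(W_k)$. Fix $j$ and $x\in W'$. Choose $x_k\in W_k'$ with $x_k\to x$, and $z_k\in F_j(W_k)$ with $\nt{x_k-z_k}\le a_j$. Along a subsequence, $z_k\to z\in W$. Since $b(W_k)\to b(W)$, we have $|\ip z{v_i}|\le b_i(W)$ for all $i$, and $\ip z{v_j}=b_j(W)$. Thus $z\in F_j(W)$ and $\nt{x-z}\le a_j$, which shows that $W'\in\Gamma(W)$.

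The Kakutani--Fan--Glicksberg theorem~\cite{gli52} states that a set-valued self-map of a nonempty compact convex subset of a locally convex space has a fixed point, provided it has a closed graph and nonempty convex values. Take $W\in\Gamma(W)$ and $Q=Q(W)$. Then
\[
Q\subset W\subset F_Q(v_j)+12\sqrt{\ell_j}\,B\qquad\text{for all }j .
\]
By \eqref{eq:mass} and Lemma~\ref{le:face}, the norm $2h_Q$ has the required properties.

For infinitely many vectors, let $\cR_N$ be the norm obtained for the first $N$ of them. Since $\nt\cdot\le\cR_N\le2\rho\nt\cdot$, a subsequence converges uniformly on the sphere to a norm, and the dual norms converge with it. Normalization and all the decomposability inequalities pass to the limit. \qed

\paragraph{Equal code lengths.}
If all $a_j$ equal $a$, Step 3 can be avoided. Take $W=\rho B$ and $Q'=Q(W)\cap(W^\sharp+aB)$, so that $\gamma(Q')\ge0.78$. Each point of $Q'$ is within $a$ of a point of $W^\sharp$. That point is within $a$ of a point of $F_j(W)$, which then belongs to $Q'$. Hence $Q'\subset F_{Q'}(v_j)+2aB$, and Lemma~\ref{le:face} gives the theorem with $48$ in place of $24$. Given $b(W)$, the set $Q'$ is described with $O(Np)$ variables and $O(N^2)$ linear and Euclidean norm constraints.

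\section{Proof of Theorem~\ref{th:prior}}

{\bf Statement:} \emph{Every prior $\mu$ admits a normalized norm with properties (a) and (b).}

\medskip\noindent
For an integer $\ell\ge1$, let $r_\ell(x)=\min\{r\ge0:\mu(B(x,r))\ge e^{-\ell}\}$. A standard greedy selection gives a set $V_\ell$ with
\begin{equation}\label{eq:vitali}
|V_\ell|\le e^\ell,\qquad\dist(x,V_\ell)\le3r_\ell(x)\quad\text{for all }x .
\end{equation}
To see this, consider the balls $B(x,r_\ell(x))$. First select those of radius zero, which are the atoms of mass at least $e^{-\ell}$. By compactness, the balls that avoid these atoms have radii bounded away from zero. Then repeatedly select a ball that is disjoint from the earlier ones, with radius at most twice the infimum among such balls. The process stops with at most $e^\ell$ balls, and $V_\ell$ is the set of their centers. The first selected ball that meets $B(x,r_\ell(x))$ has radius at most $2r_\ell(x)$, which proves \eqref{eq:vitali}.

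Give code length $2\ell$ to the direction of each nonzero point of $V_\ell$. Since $\sum_{\ell\ge1}e^\ell e^{-2\ell}<1$, Theorem~\ref{th:code} yields a normalized norm $\cR$ that is $24\sqrt{2\ell}$-decomposable on $V_\ell$. This includes the origin, where every norm has zero defect.

For (a), take $\ell=\lceil L_\theta(r)^2\rceil\le2L_\theta(r)^2$. Then $r_\ell(\theta)\le r$, and \eqref{eq:vitali} supplies the point.

For (b), we use two facts. First, if $\cR$ is $\Psi$-decomposable at both $x$ and $x'$, then
\begin{equation}\label{eq:secant}
\cR(x-x')\le\Psi\nt{x-x'} .
\end{equation}
This is \eqref{eq:descent}, applied at whichever of the two points has the larger norm. Second, the triangle inequality gives
\begin{equation}\label{eq:shift}
D_\cR(\theta,\Delta)\le D_\cR(x,\Delta)+2\cR(\theta-x).
\end{equation}

Let $t=\nt\Delta>0$, and assume that $J=\int_0^tL_\theta(r)\,dr$ is finite. For $i\ge0$, put $\rho_i=r_{2^i}(\theta)$. Then $\rho_i\downarrow0$, and $L_\theta(r)\ge2^{i/2}$ for $r<\rho_i$. Choose $x_i\in V_{2^i}$ with $\nt{\theta-x_i}\le3\rho_i$, and let $k$ be the least index with $\rho_k\le t$. By \eqref{eq:secant},
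\[
\cR(\theta-x_k)\le\sum_{i\ge k}\cR(x_{i+1}-x_i)\le C\sum_{i\ge k}2^{i/2}\rho_i
=C\int_0^t\sum_{i\ge k:\ \rho_i>r}2^{i/2}\,dr\le CJ .
\]
Also $D_\cR(x_k,\Delta)\le C2^{k/2}t\le CJ$. The last step uses $\rho_{k-1}>t$ if $k\ge1$, and $L_\theta\ge1$ if $k=0$. Now apply \eqref{eq:shift} with $x=x_k$. \qed

\section{Proof of Theorem~\ref{th:main}}

{\bf Statement:} \emph{Every positively homogeneous $f$ admits a normalized norm satisfying \eqref{eq:main}.}

\medskip\noindent
We first show that no function has narrow error cones at too many separated points.

\begin{lemm}\label{le:entropy}
For an integer $m\ge1$, let $K_m=\{\theta\in\s^{p-1}:\omega_f(\theta)^2\le m\}$. Every $\epsilon$-separated subset $P$ of $K_m$ has $|P|\le2(1+5/\epsilon)^{64m}$.
\end{lemm}

\begin{proof}
Let $G$ be a $64m\times p$ standard Gaussian matrix. Call $\theta\in P$ \emph{good} if
\[
\nt{G\theta}\le10\sqrt m\qquad\text{and}\qquad\nt{G\Delta}\ge4\sqrt m\,\nt\Delta\quad\text{for all }\Delta\in\cT_f(\theta).
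\]
Gordon's theorem~\cite{gor88} states that $\E\inf_{z\in T}\nt{Gz}\ge\sqrt{64m-1}-\omega(T)$ for nonempty $T\subset\s^{p-1}$. By concentration, each of the two conditions fails with probability at most $e^{-2m}$. So for some $G$, at least half of the points of $P$ are good.

Take two distinct good points, labeled so that $f(\theta')\le f(\theta)$. Then $\theta'-\theta\in\cT_f(\theta)$, so $\nt{G\theta'-G\theta}\ge4\sqrt m\,\epsilon$. The images of the good points lie in a ball of radius $10\sqrt m$ in $\R^{64m}$. Comparing volumes shows that there are at most $(1+5/\epsilon)^{64m}$ of them.
\end{proof}

For $m,k\ge1$, let $\mu_{m,k}$ be the uniform measure on a maximal $2^{-k}$-separated subset of $K_m$. If $K_m$ is empty, use any point mass. Apply Theorem~\ref{th:prior} to $\mu=\sum_{m,k}2^{-m-k}\mu_{m,k}$.

Let $\nt\theta=1$ and $m=\lceil\omega_f(\theta)^2\rceil$. For $r>0$, take the least $k\ge1$ with $2^{-k}\le r$. Lemma~\ref{le:entropy} gives
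\[
L_\theta(r)^2\le1+(m+k+1)\log2+64m\log(1+5\cdot2^k)\le C\omega_f(\theta)^2\log(e+1/r).
\]
Moreover,
\[
\int_0^t\sqrt{\log(e+1/r)}\,dr\le t\int_0^1\sqrt{\log(e+1/t)+\log(1/u)}\,du\le2t\sqrt{\log(e+1/t)} .
\]
This proves \eqref{eq:main} for unit $\theta$. For $t>0$ we have $\cT_f(t\theta)=\cT_f(\theta)$ and $D_\cR(t\theta,t\Delta)=tD_\cR(\theta,\Delta)$, so it holds for all $\theta\ne0$. The case $\theta=0$ is trivial. \qed

\section{Proofs of Theorem~\ref{th:rec} and Its Corollaries}

{\bf Statement:} \emph{If $\theta^*$ is feasible and \eqref{eq:re} holds with $\kappa\ge C\tau\omega_*^2$, then \eqref{eq:err} holds.}

\medskip\noindent
Let $\Delta=\hat\theta-\theta^*$, and assume $\Delta\ne0$. Let $C_0$ be the constant in \eqref{eq:main}, and put
\[
\psi=C_0\,\omega_*\sqrt{\log(e+\nt{\theta^*}/\nt\Delta)} .
\]
Since $\theta^*$ is feasible, $\cR(\hat\theta)\le\cR(\theta^*)$ and $\cR^*(A\Delta)\le2\lambda$. By \eqref{eq:descent} and \eqref{eq:main}, $\cR(\Delta)\le\psi\nt\Delta$. Hence
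\[
(\kappa-\tau\psi^2)\nt\Delta^2\le\ip\Delta{A\Delta}\le2\lambda\psi\nt\Delta .
\]

{\bf Case 1:} $\tau\psi^2\le\kappa/2$. Then $\nt\Delta\le4\lambda\psi/\kappa=4C_0r\sqrt{\log(e+\nt{\theta^*}/\nt\Delta)}$. Either $\nt\Delta\le r$, or we may replace $\nt\Delta$ by $r$ inside the logarithm. In both situations $\nt\Delta$ is bounded by the first term of \eqref{eq:err}.

{\bf Case 2:} $\tau\psi^2>\kappa/2$. Then $\log(e+\nt{\theta^*}/\nt\Delta)>\beta$, where $\beta=\kappa/(2C_0^2\tau\omega_*^2)$. The assumption on $\kappa$ ensures that $\beta\ge2$. So $\nt{\theta^*}/\nt\Delta>e^\beta-e\ge e^{\beta/2}$, which gives the second term. \qed

\begin{lemm}\label{le:re}
Let $\cR$ be normalized, and let $G$ be an $n\times p$ standard Gaussian matrix. With probability at least $1-Ce^{-cn}$, we have $\nt{G\Delta}^2\ge\frac34n\nt\Delta^2-60\cR(\Delta)^2$ for all $\Delta$.
\end{lemm}

\begin{proof}
Let $Q=\{\cR^*\le2\}$. Markov's inequality gives $\gamma(Q)\ge1/2$, so $\E\dist(g,Q)\le\sqrt{2\log2}$ by \eqref{eq:conc}. Let $h\sim N(0,I_n)$ be independent of $g$. Gordon's min-max comparison~\cite{gor88,toh14} states that for every $a$,
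\[
\P\Big\{\min_{\nt\Delta=1}\big(\nt{G\Delta}+2\cR(\Delta)\big)<a\Big\}
\le2\,\P\Big\{\nt h+\min_{\nt\Delta=1}\big(\ip g\Delta+2\cR(\Delta)\big)\le a\Big\}.
\]
The minimum on the right is at least $-\dist(g,Q)$. For $a=0.9\sqrt n$, concentration bounds the right side by $Ce^{-cn}$. Outside the exceptional event,
\[
0.81n\nt\Delta^2\le\big(\nt{G\Delta}+2\cR(\Delta)\big)^2\le\tfrac{16}{15}\nt{G\Delta}^2+64\cR(\Delta)^2 .\qedhere
\]
\end{proof}

\noindent\emph{Proof of Corollary~\ref{co:gauss}.}
Take $A=X^TX$ and $u=X^Ty$. Then $u-A\theta^*=X^Tw$ for every $\theta^*$. Given $w$, this vector is distributed as $\nt wg$. Since $\cR^*$ is $1$-Lipschitz with mean at most $1$, we have $\cR^*(X^Tw)\le\lambda$ with probability at least $1-e^{-t^2/2}$. Lemma~\ref{le:re} gives \eqref{eq:re} with $\kappa=3n/4$ and $\tau=60$. Neither event depends on $\theta^*$. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{co:eiv}.}
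The matrices $G=Z/\sqrt{1+\nu^2}$ and $G'=(\nu X-\Xi)/\sqrt{1+\nu^2}$ are independent and standard Gaussian. Since $\nu\le1$, Lemma~\ref{le:re} gives \eqref{eq:re} with $\kappa=n/2$ and $\tau=120$. From $X=(G+\nu G')/\sqrt{1+\nu^2}$ we get
\[
u-A\theta^*=G^T\big(\nu G'\theta^*+\sqrt{1+\nu^2}\,w\big)-\nu^2(G^TG-nI)\theta^* .
\]
By independence, the first term has expected dual norm at most $\sqrt n(\nu\nt{\theta^*}+\sqrt2\sigma)$.

For a unit vector $\theta$, the vector $(G^TG-nI)\theta$ is distributed as $(\nt h^2-n)\theta+\nt hg_\perp$. Here $h\sim N(0,I_n)$, and $g_\perp$ is the projection of an independent $g$ onto $\theta^\perp$. Jensen's inequality gives $\E\cR^*(g_\perp)\le1$, so the expected dual norm is at most $\sqrt{2n}+\sqrt n$. Altogether $\E\cR^*(u-A\theta^*)\le4\sqrt n(\sigma+\nu\nt{\theta^*})$. Markov's inequality and Theorem~\ref{th:rec} finish the proof. \qed

\section{Proofs of Theorem~\ref{th:design} and Its Corollaries}

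{\bf Statement:} \emph{For every design and every prior, some norm gives the GDS the prediction bound determined by the prior mass.}

\medskip\noindent
Let $V$ be the column space of $X$, which we may assume is nonzero. Let $P_V$ and $P_0$ be the orthogonal projections onto $V$ and $\ker X$. Given a normalized norm $\cR_0$ on $V$, define a norm on $\R^p$ by
\[
\cR(\theta)=\cR_0(X\theta)+\nt{P_0\theta}.
\]
Then $\cR^*(X^Tv)=\cR_0^*(P_Vv)$ for all $v\in\R^n$. This gives $\E\cR^*(X^Tg)\le1$, and concentration gives the probability statement of the theorem.

Write $x^*=X\theta^*$. If $\hat\theta$ solves \eqref{eq:gds}, then $\hat x=X\hat\theta$ minimizes $\cR_0(x)$ over $x\in V$ subject to $\cR_0^*(x^*+P_Vw-x)\le\lambda$.

\begin{lemm}\label{le:oracle}
If $\cR_0$ is $\Psi$-decomposable at $x_0$ and $\cR_0^*(P_Vw)\le\lambda/2$, then $\nt{\hat x-x^*}\le4\nt{x_0-x^*}+2\lambda\Psi$.
\end{lemm}

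\begin{proof}
Put $b=\nt{x_0-x^*}$ and $\Delta=\hat x-x_0$. The point $x_0$ need not be feasible, so we compare with
\[
\tilde x=\argmin_{x\in V}\Big\{\tfrac12\nt{x-x^*}^2+\tfrac\lambda2\cR_0(x)\Big\}.
\]
Its optimality condition gives $\cR_0^*(x^*-\tilde x)\le\lambda/2$, so $\tilde x$ is feasible. Comparing its objective value with that of $x_0$ gives
\[
\cR_0(\hat x)\le\cR_0(\tilde x)\le\cR_0(x_0)+b^2/\lambda .
\]
Decomposability at $x_0$ then yields $\cR_0(\Delta)\le\Psi\nt\Delta+b^2/\lambda$. Since $\cR_0^*(\hat x-x^*)\le3\lambda/2$,
\[
\nt\Delta^2-b\nt\Delta\le\ip\Delta{\hat x-x^*}\le\tfrac32\lambda\Psi\nt\Delta+\tfrac32b^2 .
\]
Hence $\nt\Delta\le3b+2\lambda\Psi$, and the triangle inequality concludes the proof.
\end{proof}

Let $\cR_0$ be the norm of Theorem~\ref{th:prior} for the law of $X\theta$ under $\Pi$. Theorem~\ref{th:design} follows from part (a) of that theorem and Lemma~\ref{le:oracle}. \qed

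\medskip\noindent\emph{Proof of Corollary~\ref{co:sparse}.}
For each set of $s\ge1$ columns and each $k\ge1$, choose a $2^{-k}$-net of the unit sphere of their span, with at most $(3\cdot2^k)^s$ points. Give these points the code length
\[
\ell=s\log(ep/s)+s\log(3\cdot2^k)+s+k .
\]
The sum of $e^{-\ell}$ over all points is at most $\sum_{s,k\ge1}e^{-s-k}<1$. Let $\cR_0$ be the norm of Theorem~\ref{th:code}.

Given an $s$-sparse $\theta$, take the least $k\ge1$ with $2^{-k}\nt{X\theta}\le\lambda\sqrt s$. Some multiple $x_0$ of a net point lies within $\lambda\sqrt s$ of $X\theta$; if $X\theta=0$, take $x_0=0$. The corresponding code length is at most $Cs\log\big(ep/s+\nt{X\theta}/(\lambda\sqrt s)\big)$. Apply Lemma~\ref{le:oracle}. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{co:minimax}.}
We use the usual relation between minimax risk and local entropy~\cite{yb99,ney22}. Put $r^2=8M+\sigma^2$. Suppose that $e^H\ge2$ points of $XK$ are $r$-separated and lie in a ball of radius $2r$. Fano's inequality gives
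\[
\frac{r^2}8\ge M\ge\frac{r^2}4\Big(1-\frac{2r^2/\sigma^2+\log2}H\Big),
\]
so $H\le6r^2/\sigma^2$. Thus the part of $XK$ in any ball of radius $2r$ is covered by $e^{6r^2/\sigma^2}$ balls of radius $r$ centered in $XK$.

Since $XK$ is star-shaped, any packing can be scaled down. The same count therefore applies to the radii $2r'$ and $r'$, for every $r'\ge r$. Halving the radius repeatedly produces an $r$-net of $XK$ whose log-cardinality is at most $C(r^2/\sigma^2)\log(2+b_K/r)$. Apply Theorem~\ref{th:design} with a prior under which $X\theta$ is uniform on this net. \qed

\section{Proof of Theorem~\ref{th:lower}}

{\bf Statement:} \emph{The logarithm in \eqref{eq:main} is necessary, even when $f$ is a norm.}

\medskip\noindent
Put $\delta=\varepsilon^{1/3}\le1/2$. Let $\{\pm t_1,\dots,\pm t_N\}$ be a maximal symmetric $\delta$-separated subset of $\s^{m-1}$. It spans $\R^m$, and the standard volume bounds give $\delta^{-(m-1)}\le2N\le(3/\delta)^m$. On $\R^p=\R^m\times\R^N$, let $f$ be the norm whose unit ball is the convex hull of the $4N$ atoms $(\pm t_i,\pm\varepsilon e_i)$.

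We first bound the width at an atom, say $\theta=(t_1,\varepsilon e_1)$. It maximizes $\ip\cdot{(t_1,0)}$ over the unit ball, so $f(\theta)=1$. Every unit vector in $\cT_f(\theta)$ has the form $z=\sum_aq_a(a-\theta)$, where the sum is over atoms and $q_a\ge0$. Let $q$ be the total weight of the atoms whose first component is not $t_1$. By separation,
\[
-1\le\ip z{(t_1,0)}\le-q\delta^2/2 .
\]
The coordinates of $z$ along $e_2,\dots,e_N$ therefore have $L_1$ norm at most $q\varepsilon\le2\delta$. It follows that
\[
\omega_f(\theta)\le\sqrt{m+1}+2\delta\sqrt{2\log(2N)}\le C\sqrt m .
\]

Now let $\cR$ be any normalized norm. We have
\[
1\ge\omega(\Omega_\cR)\ge\frac{\E\max_{i\le N}|g_i|}{\max_i\cR(0,e_i)} .
\]
So some index $i$ satisfies $\cR(0,e_i)\ge c\sqrt{\log(2N)}\ge c\sqrt{m\log(1/\varepsilon)}$. Label the two atoms $(t_i,\pm\varepsilon e_i)$ as $\theta$ and $\theta+\Delta$, so that $\cR(\theta+\Delta)\le\cR(\theta)$. Then $\Delta=\pm2\varepsilon(0,e_i)$ and $1\le\nt\theta\le2$. The conclusion follows from \eqref{eq:descent}. \qed

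\section{Proof of Theorem~\ref{th:equiv}}

{\bf Statement:} \emph{For every union of lines $K\ne\{0\}$, we have $\frac13\eta(K)\le\Psi(K)\le80\,\eta(K)$.}

\paragraph{From a norm to a penalty.}
Let $\cR$ be normalized and $\Psi$-decomposable on $K$. Taking $\Delta=-\theta$ shows that $\Psi\ge2$. Put $f=2\cR$ and $Q=\{\cR^*\le2\}$.

For $\theta\in K$ and $x\in Q$, let $\Delta=\prox_f(\theta+x)-\theta$. Then $x-\Delta\in\partial f(\theta+\Delta)$, so
\[
\nt\Delta^2\le\ip x\Delta+f(\theta)-f(\theta+\Delta)\le2D_\cR(\theta,\Delta)\le2\Psi\nt\Delta .
\]
The map $\prox_f$ is $1$-Lipschitz, and $\gamma(Q)\ge1/2$. By \eqref{eq:conc},
\[
\eta(K)\le2\Psi+\E\dist(g,Q)\le2\Psi+\sqrt{2\log2}\le3\Psi .
\]

\paragraph{From a penalty to a norm.}
Let $f$ be closed, proper and convex. Put $\xi(x)=\sup_{\theta\in K}\nt{\prox_f(\theta+x)-\theta}$, and suppose that $\eta=\E\xi(g)$ is finite. Let $S$ be the closure of the range of $\partial f$. It is convex, since it equals the closure of the domain of the conjugate of $f$.

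Fix $x\in\R^p$ and a nonzero $\theta\in K$. For $t>0$, write $\prox_f(t\theta+x)=t\theta+b_t$. Then $\nt{b_t}\le\xi(x)$ and $x-b_t\in\partial f(t\theta+b_t)$. For every $v$ and every $z'\in\partial f(v)$, monotonicity gives
\[
\ip{x-b_t-z'}{t\theta+b_t-v}\ge0 .
\]
Divide by $t$, and let $t\to\infty$ along a sequence on which $x-b_t$ converges to some $z\in S$. We obtain $\ip{z-z'}\theta\ge0$ for all such $z'$. Hence $\dist(x,F_S(\theta))\le\xi(x)$.

Let $Y$ be the closure of $(S-S)/2$, a symmetric convex set. Its face $F_Y(\theta)$ contains $(F_S(\theta)-F_S(-\theta))/2$. Applying the last bound to $(x,\theta)$ and to $(-x,-\theta)$ gives
\[
\dist(x,F_Y(\theta))\le\big(\xi(x)+\xi(-x)\big)/2 .
\]
Put $a=10\eta$, and let $W$ be the closed convex hull of $\{x\in10\sqrt p\,B:\xi(x)+\xi(-x)\le2a\}$. By Markov's inequality, $\gamma(W)\ge0.89$. By convexity, $W\subset F_Y(\theta)+aB$ for every nonzero $\theta\in K$.

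Define $Q=\big(Y\cap(W+aB)\big)+aB$. For $x\in W$, choose $z\in F_Y(\theta)$ within distance $a$ of $x$. Then $z$ belongs to $Y\cap(W+aB)$ and maximizes $\ip\cdot\theta$ over this set. Hence $x\in Q$, and $z+a\theta/\nt\theta\in F_Q(\theta)$. This shows that
\[
W\subset Q\subset W+2aB\subset F_Q(\theta)+4aB .
\]
By Lemma~\ref{le:face}, the norm $2h_Q$ is normalized and $80\eta$-decomposable on $K$. \qed

\end{document}
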